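\documentclass[onecolumn,english]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noend]{algpseudocode}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem*{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\row}{\text{max-row}}
\newcommand{\col}{\text{max-col}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\Ch}{\widehat{C}}

\begin{document}

\title{Covariance Estimation from Preconditioned Sparsified Data at the Rate of the Spectral Tail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the one-pass compression scheme of Pourkamali-Anaraki and Becker, which applies a single randomized orthonormal transform to $n$ arbitrary vectors in $\R^p$ and stores $m$ random entries of each. Their bound for covariance estimation, like the later bounds for dense random projections, is governed by the total energy of the data and decreases no faster than $m^{-1/2}$. We give an estimator that uses exactly the same compressed data and whose error is governed by the energy outside the leading $m/\log n$ or so principal components. It needs no eigengap, rank assumption or noise model. For eigenvalues $\lambda_j=j^{-a}$, $a>1$, and samples of comparable leverage, the spectral-norm error improves from $\sqrt{p/(nm)}$ to $\sqrt{p/(nm^{a})}$, up to logarithms. We also prove a lower bound for every spectrum and every non-adaptive linear compression scheme. It matches the upper bound after $m$ is changed by a logarithmic factor.
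\end{abstract}

\section{Introduction}

The covariance matrix $C=\frac1n XX^T$ of a data set $X=[x_1,\ldots,x_n]\in\R^{p\times n}$ is the input to principal component analysis (PCA) and to many other methods. When the samples arrive in a stream or are held by different sensors, it is desirable to compress each of them on its own and to estimate $C$ afterwards. Pourkamali-Anaraki and Becker~\cite{PB} showed that a very cheap compression suffices: precondition all samples with one fast random transform, and keep $m$ of the $p$ entries of each. Their main guarantee \cite[Thm.~6]{PB} bounds the spectral-norm error of a rescaled covariance of the sparse vectors, with no distributional assumptions.

The strongest guarantee of this kind that we know for data-oblivious compression is due to Azizyan, Krishnamurthy and Singh \cite[Thm.~2]{AKS}, who use a fresh dense random projection for every sample. With probability $1-\delta$, their error is at most a constant times
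\begin{equation}\label{eq:aks}
\sqrt{\frac{p\log(p/\delta)}{nm}\Big(S_1+\frac{S_2}{m}\Big)}+\frac{p\log(p/\delta)}{nm}\max_i\|x_i\|^2,
\end{equation}
where $S_1=\|\frac1n\sum_i\|x_i\|^2x_ix_i^T\|$ and $S_2=\frac1n\sum_i\|x_i\|^4$. They show that this is optimal, up to logarithms, for nearly isotropic data.

However, PCA is mostly applied to data with a decaying spectrum, and there \eqref{eq:aks} gains little. Since $S_1\ge\|C\|^2$, it never falls below $\|C\|\sqrt{p/(nm)}$, however fast the eigenvalues decay. The bound of \cite{PB} has the same floor for $m\le p/2$. The reason is that both estimators replace the unseen part of a sample by zero, so the whole sample acts as noise.

This paper removes that floor without changing the compressed data. The decoder first learns to predict the unseen entries, and then uses held-out entries to cancel the bias of the prediction. If $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $C$ and the samples have comparable leverage, the resulting error is of order
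\begin{equation}\label{eq:rate}
\mathcal R_k:=\sqrt{\frac{p\,\kappa_k(\lambda_1+\kappa_k)}{n}},\qquad \kappa_k:=\frac1k\sum_{j>k}\lambda_j,
\end{equation}
with $k$ of order $m/\log n$. We also show that no non-adaptive linear scheme can do better than order $\min\{\lambda_1,\mathcal R_{8m}\}$.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} collects facts on preconditioning and sampling. The estimator and the main theorem are in Section~\ref{sec:cov}, the lower bound is in Section~\ref{sec:lower}, and Section~\ref{sec:app} treats PCA and cluster centers. The longer proofs are in the appendices.

\subsection{Setup}
The matrix $X$ is arbitrary and $n\ge p\ge m$. Let $H$ be an orthogonal $p\times p$ matrix with entries bounded by $\sqrt{2/p}$ in absolute value, such as a Hadamard or DCT matrix, and let $D$ be a diagonal matrix of independent random signs. Put $y_i=HDx_i$ and $Y=HDX$. The \emph{sketch} of \cite{PB} consists of $D$ and, independently for each $i$, the positions and values of $m$ entries of $y_i$ chosen uniformly without replacement.

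We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\row}$, $\|\cdot\|_{\col}$ for the largest Euclidean norm of a row and of a column. Further, $e_j$ is a canonical basis vector, $\dagger$ denotes the pseudo-inverse, and $\sym B=(B+B^T)/2$. The symbol $\lesssim$ hides absolute constants.

For $\kappa>0$, the ridge leverage scores, their maximum and their mean are
\[
\ell_i(\kappa)=x_i^T(C+\kappa I)^{-1}x_i,\qquad \ell(\kappa)=\max_i\ell_i(\kappa),\qquad d(\kappa)=\frac1n\sum_i\ell_i(\kappa)=\sum_j\frac{\lambda_j}{\lambda_j+\kappa}.
\]
Note that $\kappa\ell_i(\kappa)\le\|x_i\|^2$. The left side is the energy of $x_i$ after the directions with eigenvalues above $\kappa$ have been discounted.

\subsection{Contributions}
Theorem~\ref{thm:main} replaces the squared column norms in the covariance bound by the discounted energies $\kappa\ell_i(\kappa)$, and the estimator does not need to know $\kappa$. The theorem also gives a relative-error bound, which controls small eigenvalues as well as large ones. For every data matrix it recovers the column-norm form of \eqref{eq:aks} from the fast sketch, once $m$ exceeds a squared logarithm (Corollary~\ref{cor:worst}). For decaying spectra it gives the rate \eqref{eq:rate}, which improves on \eqref{eq:aks} by a polynomial or exponential factor in $m$ (Corollary~\ref{cor:tail}). Theorem~\ref{thm:lower} shows that this dependence on the spectrum is essentially the correct one.

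\section{Related Work}\label{sec:related}

\subsection{Comparison with other compressive covariance estimators}
The analysis in \cite{AKS} includes a bound for low-rank covariances, but that bound has the floor described above even when the tail of the spectrum is zero. Chen et al.~\cite{Chen} sample the entries of $x_i$ with probabilities that depend on $x_i$. This helps for nearly sparse vectors, and such an encoder is outside the scope of our lower bound. For dense vectors their bound has the same order as \eqref{eq:aks}. Frequent Directions~\cite{FD} does have an error that depends only on the tail, but it processes all uncompressed samples against a shared state. In our setting each sample is compressed separately.

\subsection{Comparison with missing-data and matrix completion approaches}
For i.i.d.\ samples with missing entries, Lounici~\cite{Lounici} and Abdalla~\cite{Abdalla} bound the error in terms of the effective rank $\tr C/\|C\|$, which again involves the total energy. Zhu, Wang and Samworth~\cite{ZWS} observed that rescaling fails to recover the principal components of noiseless low-rank data, and they repaired this by iterated imputation. They also proved a lower bound for one spike above white noise. Yan, Chen and Fan~\cite{YCF} obtain errors that shrink with the noise level in a low-rank model with independent noise. These works are the closest to ours in spirit. They rely on an eigengap and on a stochastic model for the noise, whereas our tail is an arbitrary deterministic matrix.

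Matrix completion methods, such as \cite{HW,KLLST}, tolerate some deterministic perturbations. They output a low-rank approximation of $X$. The covariance of a rank-$k$ approximation has error at least $\lambda_{k+1}$ for every $n$, while \eqref{eq:rate} tends to zero at fixed $m$. Adaptive measurements~\cite{SAR} define a different model, because they require feedback to the encoder.

\subsection{Origin of the techniques}
Correcting a prediction by its reweighted residual is the idea of augmented inverse probability weighting~\cite{RRZ}, and Hutch++~\cite{Hutch} uses a low-rank approximation for a similar variance reduction. Multiplying two independent estimates of a sample appears in \cite{KAS}. Ridge leverage scores and the choice $\kappa=\kappa_k$ come from \cite{AM,CMM}, and successive halving of the ridge from \cite{LMP,KLMMS}. Using fresh samples in each round and keeping the iterates incoherent are standard in matrix completion~\cite{HW}. The main new step is Lemma~\ref{lem:round}. It gives convex constraints, computable from the sketch, that force the prediction residuals to be both small and evenly spread over the coordinates. The preconditioner alone cannot ensure this, since the predictor depends on $D$.

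\section{Preliminaries}\label{sec:prelim}

Fix an integer $T\ge1$ and $\delta\in(0,1/2]$, and set
\[
L=\log\frac{2nT}{\delta},\qquad \gamma=\frac{m}{16p},\qquad \beta=\frac{\gamma}{256L}.
\]
Throughout, $A$ is a sufficiently large absolute constant, and the constants hidden in $\lesssim$ do not depend on it unless stated. An event is \emph{likely} if it fails with probability at most $e^{-5L}$, conditionally on the variables already fixed. We use the same word for an intersection of such events. The proof of Theorem~\ref{thm:main} uses fewer than $100nT$ of them, and $100nTe^{-5L}\le\delta$.

The errors and leverage scores are unchanged by the orthogonal map $HD$. We therefore work in preconditioned coordinates and write $C=\frac1nYY^T$. Estimates are mapped back by $(HD)^T$ at the end.

A \emph{mask} is a diagonal matrix $Q$ with independent diagonal entries, equal to $1/\gamma$ with probability $\gamma$ and to $0$ otherwise. Thus $\E Q=I$. From the stored entries of $y_i$ the decoder can produce seven independent masks $Q_i^{(0)},\ldots,Q_i^{(6)}$ together with the products $Q_i^{(s)}y_i$. It draws seven masks, and relabels their coordinates by a permutation chosen uniformly among those that map the union of their supports into the stored set. As the stored set is uniform, this permutation is uniform and independent of the drawn masks. The union has expected size below $m/2$, so it exceeds $m$ with probability at most $e^{-m/6}$. Hence the construction is likely to succeed when $m\ge30L$. The decoder outputs zero if it fails, and in the analysis we may assume that all masks are available and independent.

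For a matrix or vector $Z$ with $p$ rows, define the norm
\[
\tn{Z}=\max\big\{\|Z\|,\ \beta^{-1/2}\|Z\|_{\row}\big\}.
\]
It satisfies $\tn{ZB}\le\tn Z\,\|B\|$. Let $\mathcal P$ be the convex set of symmetric matrices $P$ with $0\preceq P\preceq I$ and $\max_jP_{jj}\le\beta$. An orthogonal projector $\Pi$ is \emph{flat} if $\max_j\Pi_{jj}\le2\beta$. Since $\|Pe_j\|^2\le P_{jj}$, for $P\in\mathcal P$ and flat $\Pi$ we have
\begin{equation}\label{eq:flat}
\tn{PZ}\le\|Z\|,\qquad \tn{\Pi Z}\le\sqrt2\,\|Z\|,\qquad \tn{(I-\Pi)Z}\le3\tn Z .
\end{equation}

\begin{lem}[Sampling]\label{lem:mask}
Call a mask $Q$ \emph{good for} $Z$ if $\|Z^T(Q-I)Z\|\le\frac14\tn Z^2$. For fixed $Z$, it is likely that $Q$ is good for $Z$.
\end{lem}
\begin{IEEEproof}
Let $\tn Z=1$. The matrix is $\sum_j(Q_{jj}-1)Z^Te_je_j^TZ$, and it acts on a space of dimension at most $p$. Theorem~\ref{thm:bern} applies with $R=\sigma^2=\beta/\gamma=1/(256L)$ and gives failure probability at most $2pe^{-7L}$.
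\end{IEEEproof}

For a given $\kappa>0$, write
\[
\Sigma_\nu=C+\nu I,\qquad G=C\Sigma_\kappa^{-1},\qquad z_i=(I-G)y_i=\kappa\Sigma_\kappa^{-1}y_i,
\]
and abbreviate $\ell_i(\kappa),\ell(\kappa),d(\kappa)$ to $\ell_i,\ell,d$. Comparing eigenvalues gives, for $\nu\ge\kappa$,
\begin{equation}\label{eq:G}
(I-G)C=\kappa G,\qquad (I-G)C(I-G)\preceq\kappa G,\qquad \|(I-G)\Sigma_\nu^{1/2}\|^2\le\nu .
\end{equation}
The next lemma, which follows the argument of \cite{TroppSRHT}, is our only use of the preconditioner.

\begin{lem}[Preconditioning]\label{lem:ros}
If $m\ge AL(d+L)$, it is likely that $G\in\mathcal P$ and that $\tn{y_i}=\|y_i\|$ and $\tn{z_i}^2\le\kappa\ell_i$ for all $i$.
\end{lem}
\begin{IEEEproof}
Let $F$ be a fixed matrix with $p$ columns. As a function of the signs, $\|FDH^Te_j\|$ is convex, has Lipschitz constant at most $\sqrt{2/p}\,\|F\|$, and has mean square at most $2\|F\|_F^2/p$. By Theorem~\ref{thm:lip}, it is likely that
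\[
\max_j\|FDH^Te_j\|^2\lesssim\big(\|F\|_F^2+L\|F\|^2\big)/p .
\]
Taking for $F$ the square root of $G$ in the original coordinates gives $G_{jj}\lesssim(d+L)/p$. Taking $F=v^T$ gives $\|HDv\|_\infty^2\lesssim L\|v\|^2/p$, and both $y_i$ and $z_i$ have the form $HDv$ with $v$ fixed. It remains to note that $(d+L)/p\le4096\beta/A$ and $\|z_i\|^2\le\kappa\ell_i$.
\end{IEEEproof}

\section{The Covariance Estimator}\label{sec:cov}

Suppose that we are given a projector $\Pi$ and three independent masks $Q_i,Q_i',Q_i''$ for each sample. The first mask is used to fit $y_i$ by least squares in the range of $\Pi$, and the other two are used to correct the fit:
\begin{equation}\label{eq:correct}
\hat y_i=(\Pi Q_i\Pi)^\dagger Q_iy_i,\qquad
\tilde y_i=\hat y_i+Q_i'(y_i-\hat y_i),\qquad
\tilde y_i'=\hat y_i+Q_i''(y_i-\hat y_i).
\end{equation}
Given the fit, $\tilde y_i$ and $\tilde y_i'$ are independent and unbiased for $y_i$, whatever $\Pi$ is. Their fluctuations depend only on the residual $y_i-\hat y_i$.

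Assign every sample independently and uniformly to one of $2T$ \emph{batches} $J_1,\ldots,J_{2T}$. Put $b=n/(2T)$ if $J$ is a batch and $b=n$ if $J=\{1,\ldots,n\}$, and define
\[
B(\Pi,J)=\frac1b\sum_{i\in J}\tilde y_i\tilde y_i'^{\,T}.
\]
We use masks $1,2,3$ when $J$ is a batch and masks $4,5,6$ when $J=\{1,\ldots,n\}$.

For $P\in\mathcal P$, let $[P]$ be the projector onto the eigenvectors of $P$ with eigenvalue at least $1/2$. It is flat because $[P]\preceq2P$. Algorithm~\ref{alg} learns $\Pi$ by halving a ridge parameter in each round. The constraints of all earlier rounds are retained, so going past the right value of the ridge does no harm. The algorithm consists of least-squares fits, eigendecompositions, and at most $2T$ semidefinite feasibility problems in a $p\times p$ variable.

\begin{algorithm}
\caption{Covariance estimation from the sketch}\label{alg}
\textbf{Input:} the sketch, $T$ and $\delta$. \quad\textbf{Output:} $\Ch$.
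\begin{algorithmic}[1]
\State $\nu_0\gets\frac1n\sum_iy_i^TQ_i^{(0)}y_i$,\quad $\Pi\gets0$,\quad $\mathcal K_0\gets\mathcal P$
\For{$t=1,\ldots,T$}
\State $\nu_t\gets2^{-t}\nu_0$,\quad $M\gets\sym B(\Pi,J_{2t-1})+\nu_tI$
\State $\mathcal K_t'\gets\{P\in\mathcal K_{t-1}:\|(I-P)M^{1/2}\|^2\le4\nu_t\}$
\State pick $P'\in\mathcal K_t'$ and an orthonormal basis $V$ of the range of $[P']$
\State $W\gets V(V^TMV)^{-1/2}$
\State $\mathcal K_t\gets\{P\in\mathcal K_t':\|(I-P)B(\Pi,J_{2t})W\|_{\row}\le4\sqrt{\beta\nu_t}\}$
\State pick $P\in\mathcal K_t$ and set $\Pi\gets[P]$
\EndFor
\State \Return $\Ch=\sym B(\Pi,\{1,\ldots,n\})$
\end{algorithmic}
If $M$ is not positive definite or a set is empty, leave the loop with the current $\Pi$. ``Pick'' means any fixed rule, such as least Frobenius norm. If $[P']=0$, all terms containing $V$ or $W$ are zero.
\end{algorithm}

\begin{thm}\label{thm:main}
There are absolute constants $A$ and $K$ with the following property. Let $X\in\R^{p\times n}$ be arbitrary, and let $\kappa>0$ be any number such that
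\begin{equation}\label{eq:cond}
m\ge AL\,(d(\kappa)+L),\qquad nm\ge ATL\,p\,\ell(\kappa),\qquad \kappa\ge2^{-T}\tr C .
\end{equation}
Put $\varepsilon=\sqrt{pL\,\ell(\kappa)/(nm)}$. Then, with probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:main}
\|\Ch-C\|\le K\Big(\varepsilon\sqrt{\kappa\,(\|C\|+\kappa/L)}+\varepsilon^2\kappa\Big)
\end{equation}
and
\begin{equation}\label{eq:rel}
-K\varepsilon\,(C+\kappa I)\preceq\Ch-C\preceq K\varepsilon\,(C+\kappa I).
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

If $m\ge2AL^2$, every sufficiently large $\kappa$ satisfies \eqref{eq:cond}, so the theorem applies to all data. A crude choice of $\kappa$ already gives the following.

\begin{cor}\label{cor:worst}
Let $T=\lceil\log_2n\rceil$, $m\ge2AL^2$ and $u=pL\|X\|_{\col}^2/(nm)$. For every $X$, with probability at least $1-\delta$,
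\[
\|\Ch-C\|\lesssim\sqrt{u\,(\|C\|+\tr C/m)}+u ,
\]
where the absolute constant now depends on $A$.
\end{cor}
\begin{IEEEproof}
Take $\kappa=\max\{2AL\tr C/m,\ ATu\}$. Then \eqref{eq:cond} holds because $d\le\tr C/\kappa$ and $\ell\le\|X\|_{\col}^2/\kappa$. Moreover, $\varepsilon^2\kappa\le u$, and $T\lesssim L$ gives $\kappa/L\lesssim\tr C/m+u$.
\end{IEEEproof}

For columns of equal norm this is exactly \eqref{eq:aks}, with $L$ in place of $\log(p/\delta)$. The gain comes from smaller values of $\kappa$.

\begin{cor}\label{cor:tail}
Let $L\le k\le m/(A'L)$ for a sufficiently large absolute constant $A'$.
\begin{enumerate}
\item Let $X$ be arbitrary and define $\kappa_k,\mathcal R_k$ from the eigenvalues of $C$. Suppose that $\kappa_k\ge2^{-T}\tr C>0$, $\ell(\kappa_k)\le\mu k$ and $n\ge\mu Tp$. Then $\|\Ch-C\|\lesssim\sqrt\mu\,\mathcal R_k$ with probability at least $1-\delta$.
\item Let the $x_i$ be i.i.d.\ $\mathcal N(0,\Gamma)$ and define $\kappa_k,\mathcal R_k$ from the eigenvalues of $\Gamma$. Suppose that $\kappa_k\ge2^{1-T}\tr\Gamma>0$ and $n\ge Tp$. Then $\|\Ch-C\|\lesssim\mathcal R_k$ with probability at least $1-2\delta$.
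\end{enumerate}
\end{cor}
\begin{IEEEproof}
Take $\kappa=\kappa_k$, and note that $\sum_j\lambda_j/(\lambda_j+\kappa)\le k+\sum_{j>k}\lambda_j/\kappa=2k$. In the first case this gives \eqref{eq:cond} and $\varepsilon^2\le\mu p/n\le1$, so the claim follows from \eqref{eq:main}.

In the second case, the vectors $v_i=(\Gamma+\kappa I)^{-1/2}x_i$ have a covariance of norm at most $1$ and trace at most $2k$, and $n\ge A'k$. By Theorems~\ref{thm:lip} and~\ref{thm:KL}, it is likely that $\max_i\|v_i\|^2\lesssim k$, that $\tr C\le2\tr\Gamma$, and that $\frac12(\Gamma+\kappa I)\preceq\frac1nXX^T+\kappa I\preceq\frac32(\Gamma+\kappa I)$. Then $d\le\ell\lesssim k$ and $\|C\|\lesssim\lambda_1+\kappa$. For large $A'$ we obtain \eqref{eq:cond} and $\varepsilon^2\le p/n$, and we apply Theorem~\ref{thm:main} conditionally on $X$.
\end{IEEEproof}

The mean leverage score at $\kappa_k$ is at most $2k$, so $\mu$ is a constant when the largest score is comparable to the mean. To see the size of the improvement, take $k$ of order $m/L$ and constant $\mu$ in the following cases. In each of them \eqref{eq:aks} is at least $\sqrt{p/(nm)}$.
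\begin{enumerate}
\item If $\lambda_j=j^{-a}$ for a fixed $a>1$, then $T=O(\log m)$ rounds suffice and the error is $O(\sqrt{p/n}\,(L/m)^{a/2})$.
\item If $\lambda_j=e^{1-j}$, then $T=O(k)$ rounds suffice and the error is $O(\sqrt{p/n}\,e^{-k/2})$.
\item If $\lambda_1=1$ and the data have mean squared distance $\tau\le1$ from the best $k$-dimensional subspace, then $T=O(\log(k/\tau))$ rounds suffice and the error is $O(\sqrt{\tau pL/(nm)})$.
\end{enumerate}

\begin{remark}
Some condition on the leverage scores is unavoidable. Suppose that only $s=\lfloor p/(2m)\rfloor$ columns of $X$ are nonzero and that they all equal the same vector. Then $C$ has rank one, but this vector is seen through at most $p/2$ linear functionals and cannot be determined. Here $p\,\ell(\kappa)$ is about $2nm$ for small $\kappa$, so the second condition in \eqref{eq:cond} fails only by a factor of order $TL$.
\end{remark}

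\section{A Lower Bound for Every Spectrum}\label{sec:lower}

A \emph{non-adaptive linear scheme} records $(\Omega_i,\Omega_ix_i)$ for $i=1,\ldots,n$, where the matrices $\Omega_i\in\R^{m\times p}$ have an arbitrary joint distribution that is independent of the data. The schemes of \cite{PB} and \cite{AKS} are of this type. As before, the target is the empirical matrix $C$, so the next bound measures the cost of compression alone.

\begin{thm}\label{thm:lower}
There are absolute constants $c>0$ and $A''$ with the following property. Let $m\ge2$, $p\ge A''m$ and $n\ge A''p$, and let $\lambda_1\ge\cdots\ge\lambda_p\ge0$ be arbitrary. For every non-adaptive linear scheme and every estimator $\Ch$, there is a covariance $\Gamma$ with $\lambda_j/4\le\lambda_j(\Gamma)\le9\lambda_j/4$ for all $j$ such that, for i.i.d.\ samples $x_i\sim\mathcal N(0,\Gamma)$,
\[
\P\big\{\|\Ch-C\|\ge c\min\{\lambda_1,\mathcal R_{8m}\}\big\}\ge\tfrac12 .
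\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Error of order $\lambda_1$ is attained by the zero matrix. Thus, when the hypotheses of Corollary~\ref{cor:tail} also hold, the optimal error for each spectrum lies between the orders $\min\{\lambda_1,\mathcal R_{8m}\}$ and $\min\{\lambda_1,\mathcal R_{\lfloor m/(A'L)\rfloor}\}$. For $\lambda_j=j^{-a}$ it is $\sqrt{p/(nm^a)}$ up to a factor $L^{a/2}$.

\section{Applications to PCA and K-means}\label{sec:app}

The relative bound \eqref{eq:rel} controls the variance left unexplained by the estimated principal components, without an eigengap.

\begin{cor}
Suppose that \eqref{eq:rel} holds with $\eta:=K\varepsilon\le1/2$. Let $\widehat P$ project onto $r$ leading eigenvectors of $\Ch$, and let $\tau=\sum_{j>r}\lambda_j$. Then
\[
\hat\tau:=\tr\big((I-\widehat P)C\big)\le\tau+4\eta\,(\tau+r\kappa).
\]
In particular, $\hat\tau\le(1+8\eta)\tau$ if $\kappa=\kappa_k$ and $r\le k$.
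\end{cor}
\begin{IEEEproof}
Let $P$ project onto $r$ leading eigenvectors of $C$, let $S$ project onto the sum of the ranges of $P$ and $\widehat P$, and put $E=\Ch-C$. The optimality of $\widehat P$ for $\Ch$ gives
\[
\hat\tau-\tau\le\tr\big((\widehat P-P)E\big)=\tr\big((S-P)E\big)-\tr\big((S-\widehat P)E\big).
\]
Both $S-P\preceq I-P$ and $S-\widehat P\preceq I-\widehat P$ are projectors of rank at most $r$. By \eqref{eq:rel}, the right side is at most $\eta(\tau+\hat\tau+2r\kappa)$. Rearranging proves the claim.
\end{IEEEproof}

The corrected samples also give estimates of cluster centers in which, compared with \cite[Thm.~4]{PB}, the energy is replaced by the discounted energy.

\begin{cor}
In the setting of Theorem~\ref{thm:main}, let $\mathcal I\subseteq\{1,\ldots,n\}$ be nonempty and independent of the sketch, and let $\tilde y_i$ be the vectors used in the last line of Algorithm~\ref{alg}. With probability at least $1-2\delta$,
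\[
\Big\|\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\big((HD)^T\tilde y_i-x_i\big)\Big\|\lesssim\sqrt{\frac{pL\,\kappa\ell(\kappa)}{m|\mathcal I|}} .
\]
\end{cor}
\begin{IEEEproof}
The proof of Theorem~\ref{thm:main} shows that the final residuals $r_i=y_i-\hat y_i$ satisfy $\tn{r_i}^2\lesssim\kappa\ell$. Apply \eqref{eq:bern} to the vectors $((Q_i')_{jj}-1)r_{ij}e_j$, with $\sigma^2\lesssim|\mathcal I|\kappa\ell/\gamma$ and $R\lesssim\sqrt{\beta\kappa\ell}/\gamma$.
\end{IEEEproof}

\section{Conclusions}
Preconditioned sparsified data carry much more information about the covariance than rescaling extracts. With a suitable decoder, the sampling noise comes only from the tail of the spectrum, and no non-adaptive linear scheme is better by more than a logarithmic factor in $m$.

The encoder is unchanged, but the decoder is slower than that of \cite{PB} because it solves semidefinite programs. We have not optimized the constants or run experiments. It remains open to find a faster decoder, to treat $m$ below order $L^2$, and to close the logarithmic gap in $m$.

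\appendices

\section{Concentration Inequalities}

\begin{thm}[Matrix Bernstein inequality {\cite[Thm.~6.1.1]{Tropp}}]\label{thm:bern}
Let $Z_s$ be independent centered $d_1\times d_2$ random matrices with $\|Z_s\|\le R$, and let $\sigma^2\ge\max\{\|\sum_s\E Z_sZ_s^T\|,\|\sum_s\E Z_s^TZ_s\|\}$. Then
\[
\P\Big\{\Big\|\sum_sZ_s\Big\|\ge t\Big\}\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{\sigma^2+Rt/3}\Big).
\]
\end{thm}
Since $2p\le e^L$, for $d_1,d_2\le p$ it is likely that
\begin{equation}\label{eq:bern}
\Big\|\sum_sZ_s\Big\|\lesssim\sigma\sqrt L+RL .
\end{equation}
If instead the $Z_s$ are independent and $0\preceq Z_s\preceq RI$, then after centering $\sigma^2\le R\|\sum_s\E Z_s\|$, so it is likely that
\begin{equation}\label{eq:psd}
\Big\|\sum_sZ_s\Big\|\le\frac32\Big\|\sum_s\E Z_s\Big\|+O(RL).
\end{equation}

\begin{thm}[Lipschitz concentration; see \cite{Ledoux} and {\cite[Prop.~2.1]{TroppSRHT}}]\label{thm:lip}
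Let $f$ be convex with Lipschitz constant $\Lambda$, and let $g$ be a vector of independent signs or a standard Gaussian vector. Then $\P\{f(g)\ge\E f(g)+\Lambda t\}\le e^{-t^2/8}$.
\end{thm}

\begin{thm}[Koltchinskii and Lounici \cite{KL}]\label{thm:KL}
Let $v_1,\ldots,v_n$ be i.i.d.\ $\mathcal N(0,S)$ with $\|S\|\le1$, and let $t\ge1$. With probability at least $1-e^{-t}$,
$\|\frac1n\sum_iv_iv_i^T-S\|\lesssim\sqrt{(\tr S+t)/n}+(\tr S+t)/n$.
\end{thm}

\begin{thm}[{\cite[Prop.~10.4]{HMT}}]\label{thm:pinv}
Let $F$ be an $m\times q$ standard Gaussian matrix with $m\ge2$ and $q\ge m+4$. For $t\ge1$,
$\P\{\|F^\dagger\|\ge te\sqrt q/(q-m+1)\}\le t^{-(q-m+1)}$.
\end{thm}

\section{Properties of the Corrected Samples}\label{app:corr}

Assume \eqref{eq:cond}, and fix $D$ so that the conclusions of Lemma~\ref{lem:ros} hold. Let $J$ be a batch or the full index set. Let $Y_J$ and $Z_J$ have columns $y_i$ and $z_i$ for $i\in J$, and put $C_J=Y_JY_J^T/b$. Define $\theta\ge0$ by
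\begin{equation}\label{eq:theta}
\theta^2=\frac{\ell L}{\gamma b}\le\frac{32}{A},\qquad\text{so that}\qquad \ell=256\,\beta b\theta^2\le\frac{b\theta^2}{L}.
\end{equation}
For the full index set, $\theta=4\varepsilon$.

\begin{lem}[Batches]\label{lem:batch}
It is likely that
\begin{equation}\label{eq:batch}
\|\Sigma_\kappa^{-1/2}(C_J-C)\Sigma_\kappa^{-1/2}\|\le\tfrac18,\qquad \|\Sigma_\kappa^{-1/2}Y_J\|^2\le2b,\qquad \tn{Z_J}^2\le2b\kappa .
\end{equation}
\end{lem}
\begin{IEEEproof}
Each index belongs to $J$ independently with probability $b/n$. For the first matrix, \eqref{eq:bern} applies with $R=\sigma^2=\ell/b$ and gives the bound $O(\theta)\le1/8$. The second inequality follows, and it implies $\|Z_J\|^2\le2b\kappa$. The sum $\sum_{i\in J}z_{ij}^2$ has terms at most $\beta\kappa\ell$. By \eqref{eq:G} its mean is at most $b\kappa G_{jj}\le b\beta\kappa$. By \eqref{eq:psd} and \eqref{eq:theta}, it is likely at most $2b\beta\kappa$.
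\end{IEEEproof}

From now on, fix batches that satisfy \eqref{eq:batch}. Call a flat projector $\Pi$ \emph{accurate at level $\nu$} if
\[
\tn{(I-\Pi)C^{1/2}}^2\le10^5\,\nu .
\]
In the rest of this appendix, $\nu\ge\kappa$ and $\Pi$ are fixed, $\Pi$ is accurate at level $\nu$, and the masks in \eqref{eq:correct} are fresh. We write $r_i=y_i-\hat y_i$, with entries $r_{ij}$.

\begin{lem}[Residuals]\label{lem:res}
It is likely that
\begin{equation}\label{eq:res}
\max_{i\in J}\tn{r_i}^2\lesssim\nu\ell,\qquad \max_j\sum_{i\in J}r_{ij}^2\lesssim b\beta\nu .
\end{equation}
\end{lem}
\begin{IEEEproof}
Let $N=(I-\Pi)Y_J$ have columns $a_i$. We have $y_i=C^{1/2}G^{1/2}\Sigma_\kappa^{-1/2}y_i+z_i$. Accuracy, \eqref{eq:flat}, Lemma~\ref{lem:ros} and \eqref{eq:batch} therefore give
\[
\tn{a_i}^2\lesssim\nu\ell,\qquad\tn N^2\lesssim b\nu .
\]
For a mask $Q$, put $F_Q=(\Pi Q\Pi)^\dagger Q$. Suppose that $Q$ is good for $\Pi$. Since $\tn\Pi^2\le2$, we have $\Pi Q\Pi\succeq\Pi/2$. Hence $F_Q\Pi=\Pi$ and $\|(\Pi Q\Pi)^\dagger Q^{1/2}\|^2=\|(\Pi Q\Pi)^\dagger\|\le2$. If $Q$ is also good for $Z$, then $\|Q^{1/2}Z\|^2\le\frac54\tn Z^2$. As $F_Q=\Pi F_Q$, \eqref{eq:flat} yields
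\begin{equation}\label{eq:F}
\tn{(I-F_Q)Z}\le(1+\sqrt5)\tn Z\le4\tn Z .
\end{equation}
Let $\mathcal E_i$ be the likely event that $Q_i$ is good for $\Pi$, $a_i$ and $N$. On $\mathcal E_i$ we have $r_i=(I-F_{Q_i})a_i$, and \eqref{eq:F} proves the first claim.

For the second claim, the variables $r_{ij}^2\mathbf 1_{\mathcal E_i}$, $i\in J$, are independent and bounded by $O(\beta\nu\ell)$. All masks have the same distribution, so for a generic mask $Q$,
\[
\sum_{i\in J}\E\big[r_{ij}^2\mathbf 1_{\mathcal E_i}\big]
\le\E\big[\|e_j^T(I-F_Q)N\|^2\,\mathbf 1\{Q\text{ is good for }\Pi\text{ and }N\}\big]
\le16\beta\tn N^2\lesssim b\beta\nu .
\]
Now apply \eqref{eq:psd} and use $\ell L\le b$.
\end{IEEEproof}

Fix residuals that satisfy \eqref{eq:res}. Let $\Xi$ and $\Xi'$ have columns $\xi_i=(Q_i'-I)r_i$ and $\xi_i'=(Q_i''-I)r_i$. They are independent and identically distributed, and $B=B(\Pi,J)$ satisfies
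\begin{equation}\label{eq:dec}
b\,(B-C_J)=Y_J\Xi'^T+\Xi Y_J^T+\Xi\Xi'^T .
\end{equation}

\begin{lem}[Noise]\label{lem:noise}
Let $U$ be a fixed matrix with at most $p$ rows and with columns $u_i$, $i\in J$. Let $W$ be a fixed matrix with $p$ rows. It is likely that
\begin{align}
\|\Xi U^T\|&\lesssim\sqrt{b\nu}\,\big(\theta\|U\|+\|U\|_{\col}\big),\label{eq:n1}\\
\|\Xi U^T\|_{\row}&\lesssim\sqrt{b\nu}\,\|U\|_{\col},\label{eq:n2}\\
\|\Xi\|_{\col}^2\lesssim b\nu\theta^2/L,\qquad\|\Xi\|^2&\lesssim b\nu\,(1/L+\theta^2),\label{eq:n3}\\
\|W^T\Xi\|_{\col}&\lesssim\tn W\sqrt{\nu\ell},\label{eq:n4}\\
\|\Xi\Xi'^T\|&\lesssim b\nu\theta\,(L^{-1/2}+\theta).\label{eq:n5}
\end{align}
\end{lem}
\begin{IEEEproof}
The matrix $\Xi U^T=\sum_{i,j}((Q_i')_{jj}-1)r_{ij}e_ju_i^T$ is a sum of independent centered terms. By \eqref{eq:res}, its two variances are at most
\[
\sigma_1^2=\frac1\gamma\Big\|\sum_i\|r_i\|^2u_iu_i^T\Big\|\lesssim\frac{\nu\ell}\gamma\|U\|^2,\qquad
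\sigma_2^2=\frac1\gamma\max_j\sum_ir_{ij}^2\|u_i\|^2\lesssim\frac{b\beta\nu}\gamma\|U\|_{\col}^2,
\]
and its terms are bounded by $R\lesssim\sqrt{\beta\nu\ell}\,\|U\|_{\col}/\gamma$. Since $\beta L/\gamma=1/256$, we get
\[
\sigma_1\sqrt L\lesssim\sqrt{b\nu}\,\theta\|U\|,\qquad \sigma_2\sqrt L+RL\lesssim\sqrt{b\nu}\,(1+\theta)\|U\|_{\col}.
\]
Thus \eqref{eq:bern} proves \eqref{eq:n1}. For a single row, both variances are at most $\sigma_2^2$, which proves \eqref{eq:n2}.

If $Q_i'$ is good for $r_i$, then $\|Q_i'r_i\|^2=r_i^TQ_i'r_i/\gamma\lesssim\nu\ell/\gamma=b\nu\theta^2/L$. This gives the first part of \eqref{eq:n3}. Also $\E\xi_i\xi_i^T\preceq\gamma^{-1}\diag(r_{i1}^2,\ldots,r_{ip}^2)$, so $\|\sum_i\E\xi_i\xi_i^T\|\lesssim b\beta\nu/\gamma\le b\nu/L$. Applying \eqref{eq:psd} to the matrices $\xi_i\xi_i^T\mathbf 1\{Q_i'\text{ is good for }r_i\}$ gives the second part.

If $Q_i'$ is good for $r_i$ and for $W$, then $\|W^TQ_i'r_i\|\le\frac54\tn W\,\tn{r_i}$ by the Cauchy--Schwarz inequality, and \eqref{eq:n4} follows. Finally, condition on $\Xi'$ satisfying \eqref{eq:n3} and use \eqref{eq:n1} with $U=\Xi'$ to obtain \eqref{eq:n5}.
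\end{IEEEproof}

\begin{lem}[One covariance estimate]\label{lem:one}
It is likely that
\begin{equation}\label{eq:one1}
\|\Sigma_\nu^{-1/2}(B-C_J)\Sigma_\nu^{-1/2}\|\lesssim\theta .
\end{equation}
If $W$ is fixed, has at most $p$ columns, and satisfies $\|\Sigma_\nu^{1/2}W\|^2\le2$ and $\tn W^2\le4/\nu$, it is also likely that
\begin{equation}\label{eq:one2}
\|(I-G)(B-C_J)W\|_{\row}\lesssim\theta\sqrt{\beta\nu}.
\end{equation}
\end{lem}
\begin{IEEEproof}
The matrix $U=\Sigma_\nu^{-1/2}Y_J$ has $\|U\|\le\sqrt{2b}$ and $\|U\|_{\col}\le\sqrt\ell\le\theta\sqrt b$. Apply \eqref{eq:n1} to the first two terms of \eqref{eq:dec} and \eqref{eq:n5} to the third. Together with $\|\Sigma_\nu^{-1/2}\|\le\nu^{-1/2}$, this proves \eqref{eq:one1}.

For \eqref{eq:one2}, put $U=W^T(Y_J+\Xi')$ and write
\[
b\,(I-G)(B-C_J)W=Z_J\Xi'^TW+\Xi U^T-G\,\Xi U^T .
\]
We show that the rows of each term have norm $O(b\theta\sqrt{\beta\nu})$. A row of $Z_J$ has norm at most $\sqrt{2b\beta\kappa}$ and entries at most $\sqrt{\beta\kappa\ell}\le\theta\sqrt{b\beta\kappa}$. Applying \eqref{eq:n1} to this row and $\Xi'$, and using $\|W\|\le2/\sqrt\nu$, handles the first term.

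By \eqref{eq:batch}, \eqref{eq:n3} and \eqref{eq:n4}, it is likely that $\|U\|\lesssim\sqrt b$ and $\|U\|_{\col}\lesssim\sqrt\ell=16\theta\sqrt{b\beta}$. Condition on such a $\Xi'$. Then \eqref{eq:n2} handles the second term. For the third, \eqref{eq:n1} gives $\|\Xi U^T\|\lesssim b\theta\sqrt\nu$, and $\|G\|_{\row}\le\sqrt\beta$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We keep the assumptions on $D$ and on the batches from Appendix~\ref{app:corr}. First, rounding $P\in\mathcal P$ to $[P]$ costs only a constant:
\begin{equation}\label{eq:round}
\|(I-[P])Z\|\le2\|(I-P)Z\|,\qquad\tn{(I-[P])Z}\le3\tn{(I-P)Z}.
\end{equation}
Indeed, let $g(x)=1/(1-x)$ for $x<1/2$ and $g(x)=-1/x$ for $x\ge1/2$. Then $I-[P]=(I+Pg(P))(I-P)$, where $\|I+Pg(P)\|\le2$ and $\|g(P)\|\le2$. Now use \eqref{eq:flat}.

\begin{lem}[One round]\label{lem:round}
Suppose that round $t$ starts with $\nu:=\nu_t\ge\kappa$, with $G\in\mathcal K_{t-1}$, and with $\Pi$ accurate at level $\nu$. Then it is likely that the round is completed, that $G\in\mathcal K_t$, and that $[P]$ is accurate at level $\nu/2$ for \emph{every} $P\in\mathcal K_t$.
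\end{lem}
\begin{IEEEproof}
Put $h=\sqrt{\beta\nu}$, $J=J_{2t}$, $B=B(\Pi,J)$ and $E=B-C$. The masks of the two batches have not been used before. By \eqref{eq:batch} and \eqref{eq:one1}, for large $A$ it is likely that
\begin{equation}\label{eq:ME}
\tfrac12\Sigma_\nu\preceq M\preceq2\Sigma_\nu,\qquad\|\Sigma_\nu^{-1/2}E\Sigma_\nu^{-1/2}\|\le\tfrac14 .
\end{equation}

\emph{Step 1: $G$ is feasible.} By \eqref{eq:G} and \eqref{eq:ME}, $\|(I-G)M^{1/2}\|^2\le2\nu$. So $G\in\mathcal K_t'$ and $W$ is defined. Since $W^TMW=I$ and $W=[P']W$,
\begin{equation}\label{eq:W}
\tfrac12I\preceq W^T\Sigma_\nu W\preceq2I,\qquad\|W\|^2\le2/\nu,\qquad\tn W^2\le4/\nu .
\end{equation}
The matrix $W$ and these bounds depend only on $M$ and on earlier rounds, not on the masks of $J$. Hence \eqref{eq:one2} is likely to hold. By \eqref{eq:batch},
\[
\|(I-G)C_JW\|_{\row}\le b^{-1}\|Z_J\|_{\row}\|Y_J^TW\|\le b^{-1}\sqrt{2b\beta\kappa}\cdot2\sqrt b\le2\sqrt2\,h .
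\]
For large $A$ we conclude that $\|(I-G)BW\|_{\row}\le3h$, so $G\in\mathcal K_t$. Moreover, $(I-G)CW=\kappa GW$ has rows of norm at most $\sqrt2\,h$, and therefore
\begin{equation}\label{eq:EW}
\|(I-G)EW\|_{\row}\le5h .
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2: $W$ captures $C$ down to level $\nu$.} Every $P\in\mathcal K_t'$ satisfies
\begin{equation}\label{eq:op}
\|(I-P)C^{1/2}\|^2\le8\nu,
\end{equation}
because $C\preceq2M$. By \eqref{eq:round}, $\|(I-VV^T)C^{1/2}\|^2\le32\nu$. Define
\[
N=C-CW(W^T\Sigma_\nu W)^{-1}W^TC=C-CV(V^T\Sigma_\nu V)^{-1}V^TC .
\]
Completing the square shows that $N\preceq(I-FV^T)C(I-FV^T)^T+\nu FF^T$ for every $F$, with equality at $F=CV(V^T\Sigma_\nu V)^{-1}$. The equality case and the choices $F=0$ and $F=V$ give
\[
0\preceq N\preceq C,\qquad N\preceq32\nu I .
\]
Splitting a vector as $a=(I-G)a+Ga$ and using \eqref{eq:G}, we obtain
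\begin{equation}\label{eq:N}
a^TNa\le2\kappa\,a^TGa+64\nu\|Ga\|^2\le66\nu\,a^TGa .
\end{equation}

\emph{Step 3: every feasible point is accurate.} Let $P\in\mathcal K_t$, fix $j$, and put $a=(I-P)e_j$. Then $\alpha=\|C^{1/2}a\|$ is the norm of row $j$ of $(I-P)C^{1/2}$. As $G,P\in\mathcal P$, we have $\|G^{1/2}a\|\le2\sqrt\beta$. By \eqref{eq:W} and \eqref{eq:N}, $\alpha^2\le264h^2+2\|a^TCW\|^2$. The definition of $\mathcal K_t$ gives $\|a^TBW\|\le4h$, so
\begin{equation}\label{eq:alpha}
\alpha\le17h+\sqrt2\,\big(4h+\|a^TEW\|\big).
\end{equation}
By \eqref{eq:ME} and \eqref{eq:W}, $\|v^TEW\|\le\frac{\sqrt2}4\|\Sigma_\nu^{1/2}v\|$ for every $v$. Write
\[
a=Ga-(I-G)Pe_j+(I-G)e_j .
\]
Since $G$ commutes with $C$, we have $\|\Sigma_\nu^{1/2}Ga\|\le\alpha+2h$. By \eqref{eq:G}, $\|\Sigma_\nu^{1/2}(I-G)Pe_j\|\le h$. The last piece is controlled by \eqref{eq:EW}. Hence $\|a^TEW\|\le\frac{\sqrt2}4(\alpha+3h)+5h$. Substituting in \eqref{eq:alpha} gives $\alpha\le\alpha/2+(18.5+9\sqrt2)h$, so $\alpha\le63h$.

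Together with \eqref{eq:op}, this shows $\tn{(I-P)C^{1/2}}\le63\sqrt\nu$. By \eqref{eq:round}, $\tn{(I-[P])C^{1/2}}^2\le189^2\nu\le10^5\,\nu/2$.
\end{IEEEproof}

We can now prove the theorem. By Lemmas~\ref{lem:mask} and~\ref{lem:ros}, it is likely that $\frac34\tr C\le\nu_0\le\frac54\tr C$. Since $C\preceq(\|C\|+\kappa)G$, we have $\tn{C^{1/2}}^2\le\|C\|+\kappa\le4\max\{\nu_1,\kappa\}$. By \eqref{eq:flat}, every flat projector is accurate at level $\max\{\nu_1,\kappa\}$.

We claim that the final $\Pi$ is accurate at level $\kappa$. If $\nu_1<\kappa$, this has just been shown. Otherwise, let $t_*\le T$ be the last round with $\nu_{t_*}\ge\kappa$. By induction, Lemma~\ref{lem:round} applies to rounds $1,\ldots,t_*$. The sets $\mathcal K_t$ are nested, so whatever happens in later rounds, the final $\Pi$ equals $[P]$ for some $P\in\mathcal K_{t_*}$. It is thus accurate at level $\nu_{t_*}/2$. This level is at most $\kappa$, by maximality if $t_*<T$ and by the last condition in \eqref{eq:cond} if $t_*=T$.

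Masks $4,5,6$ are independent of $\Pi$. Hence Appendix~\ref{app:corr} applies to the full index set, with $\nu=\kappa$, $b=n$, $C_J=C$ and $\theta=4\varepsilon$. Then \eqref{eq:one1} gives \eqref{eq:rel}. For \eqref{eq:main}, note that $\|Y\|^2=n\|C\|$ and, by \eqref{eq:theta},
\[
\|Y\|_{\col}^2\le\ell\,(\|C\|+\kappa)\le n\theta^2(\|C\|+\kappa/L).
\]
Using \eqref{eq:n1} with $U=Y$ for the first two terms of \eqref{eq:dec}, and \eqref{eq:n5} for the third, we get
\[
\|\Ch-C\|\le\|B-C\|\lesssim\theta\sqrt{\kappa(\|C\|+\kappa/L)}+\kappa\theta L^{-1/2}+\kappa\theta^2 .
\]
The middle term is at most the first, so this is \eqref{eq:main}. A union bound over the likely events, as in Section~\ref{sec:prelim}, finishes the proof.

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Here $C=\frac1nXX^T$. Put $q=8m$, $\kappa=\kappa_q$ and $\mathcal R=\mathcal R_q$. We may assume that $\kappa>0$. Enlarging row spaces only adds information, so we may also assume that each $\Omega_i$ has rank $m$.

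\emph{The prior.} Let $\rho=c_1\min\{1,\mathcal R/\lambda_1\}$ for a small absolute constant $c_1\le1/2$. Let $P_0$ project onto the last $\lfloor p/2\rfloor$ coordinates. By the usual volume argument, the sphere of radius $\rho$ in the range of $P_0$ contains a $(\rho/2)$-separated set $\mathcal W$ with $\log|\mathcal W|\gtrsim p$. Draw $w$ uniformly from $\mathcal W$, and an independent Haar orthogonal matrix $O$. With $\Lambda=\diag(\lambda_1,\ldots,\lambda_p)$, set
\[
x_i=O(I+we_1^T)g_i,\qquad g_i\sim\mathcal N(0,\Lambda)\ \text{i.i.d.}
\]
The singular values of $I+we_1^T$ lie in $[1/2,3/2]$, so the covariance of $x_i$ given $(O,w)$ has the required eigenvalues. We reveal $O$ to the estimator.

\emph{Information in one sample.} Put $F=\Omega_iO$ and $S=F\diag(0,\lambda_2,\ldots,\lambda_p)F^T$. Given $F$ and $w$, the vector $S^{-1/2}\Omega_ix_i$ has law $\mathcal N(0,I+(u+v)(u+v)^T)$, where
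\[
u=\sqrt{\lambda_1}\,S^{-1/2}Fe_1,\qquad v=\sqrt{\lambda_1}\,S^{-1/2}Fw .
\]
Let $\mathrm{KL}$ be its Kullback--Leibler divergence from $\mathcal N(0,I+uu^T)$, the law for $w=0$. This divergence depends on $F$ only through its row space, which is uniformly distributed. We may therefore compute its expectation with $F$ standard Gaussian.

The two laws are mixtures of $\mathcal N(s(u+v),I)$ and of $\mathcal N(su,I)$ over $s\sim\mathcal N(0,1)$, so convexity gives $\mathrm{KL}\le\|v\|^2/2$. Also, for covariances $\Gamma_0,\Gamma_1\succeq I$ with difference $\Delta$, the symmetrized divergence is $\frac12\tr(\Gamma_0^{-1}\Delta\Gamma_1^{-1}\Delta)\le\frac12\|\Delta\|_F^2$. Hence
\begin{equation}\label{eq:KLb}
\mathrm{KL}\le\tfrac12\|v\|^2\min\big\{1,(2\|u\|+\|v\|)^2\big\}.
\end{equation}

For $t\ge1$ with $tq+1\le p$, let $F_t$ consist of columns $(t-1)q+2,\ldots,tq+1$ of $F$. By monotonicity of the eigenvalues, $S\succeq\sum_t\lambda_{tq+1}F_tF_t^T$ and $\sum_t\lambda_{tq+1}\ge\kappa$. In particular, $S$ is almost surely invertible. Theorem~\ref{thm:pinv} gives $\E\lambda_{\min}(F_tF_t^T)^{-4}\lesssim m^{-4}$, since $q-m+1\ge15$. By convexity of $x\mapsto x^{-4}$,
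\[
\E\lambda_{\min}(S)^{-4}\lesssim(m\kappa)^{-4}.
\]
The vectors $Fe_1$ and $Fw/\rho$ are standard Gaussian in $\R^m$. The Cauchy--Schwarz inequality, applied to each of the two bounds in \eqref{eq:KLb}, now gives
\[
\E\,\mathrm{KL}\lesssim\rho^2\min\Big\{\frac{\lambda_1}\kappa,\frac{\lambda_1^2}{\kappa^2}\Big\}\le\frac{2\rho^2\lambda_1^2}{\kappa(\lambda_1+\kappa)}\le\frac{2c_1^2\,p}n .
\]
The samples are conditionally independent. So the mutual information between $w$ and the observations, given $O$ and all the $\Omega_i$, is $O(c_1^2p)$. For small $c_1$ and large $A''$, Fano's inequality shows that every guess of $w$ is wrong with probability at least $3/4$.

\emph{Reduction to estimating $C$.} We have $P_0O^TCOe_1=\frac1n\sum_i(g_{i1}^2w+g_{i1}P_0g_i)$, and $\tr(P_0\Lambda)\le\min\{q\kappa,p\lambda_1\}$. Therefore
\[
\E\|P_0O^TCOe_1-\lambda_1w\|^2=\frac{2\lambda_1^2\rho^2+\lambda_1\tr(P_0\Lambda)}n\le\Big(\frac2n+\frac8{A''c_1^2}\Big)\lambda_1^2\rho^2\le\frac{\lambda_1^2\rho^2}{256}
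\]
for large $A''$. By Markov's inequality, this distance is less than $\lambda_1\rho/8$ with probability at least $3/4$. If in addition $\|\Ch-C\|<\lambda_1\rho/8$, then the point of $\mathcal W$ nearest to $P_0O^T\Ch Oe_1/\lambda_1$ is $w$. It follows that $\P\{\|\Ch-C\|\ge\lambda_1\rho/8\}\ge1/2$ under the prior, and hence for some fixed $(O,w)$. This proves the theorem with $c=c_1/8$.

\end{document}
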